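# Hasse Edges Decide Identifiability in Invariant Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant causal discovery learns a causal graph from environments that share their structural equations and differ in their noise. Wang et al. proved that a linear Gaussian model is identifiable if every non-source node has a pair of environments in which its noise variance alone changes. We determine the exact condition on the variances. Call two nodes *tied* if their noise variances are proportional across environments. The condition is that no edge of the Hasse diagram of the graph joins two tied nodes. It is necessary for every linear Gaussian model. It is sufficient for all continuous nonlinear mechanisms and all centered additive noises with positive $C^2$ densities, apart from an explicit exceptional class whose exclusion cannot be dropped. Hence two environments suffice, and only a vertex cover of the Hasse diagram has to change. Neither faithfulness nor genericity is assumed. We also show what remains identified when the condition fails, and in the linear case we describe all equivalent models.

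## 1 Introduction

A single distribution usually admits several causal explanations. Data from several environments can separate them, because the true structural equations must fit all environments at once. Differentiable Invariant Causal Discovery (DICD), due to Wang et al. [1], is built on this idea.

The main theorem of [1] concerns linear Gaussian models. It asks, for every non-source node, for two environments that differ in the noise variance of that node and of no other. With $d$ nodes and $s$ sources, the differences of the variance vectors must then span $d-s$ dimensions. At least $d-s+1$ environments are therefore required.

Later work has relaxed this in two ways. Gamella et al. [2] describe the sparsest equivalent linear Gaussian models, assuming faithfulness and two further conditions. Montagna [3] and Montagna and Locatello [4] identify nonlinear models from three environments, assuming forms of faithfulness and a change in every noise term. None of these results says exactly which changes are needed.

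Consider the triangle with edges $1\to2$, $2\to3$ and $1\to3$. If only the variance at node 1 changes, a linear Gaussian model cannot orient $2\to3$. If only the variance at node 2 changes, all three edges are determined, including $1\to3$, whose endpoints are untouched. Ghassami et al. [5] observed this for linear models. We show that the explanation is general: only edges that are not bypassed by a longer directed path matter, and linear Gaussian models are the hardest case.

The contributions are as follows.

- We give a necessary and sufficient condition on the noise variances for identifiability, covering nonlinear mechanisms and non-Gaussian noise (Theorem 4.1).
- We prove partial identifiability under arbitrary ties. Outside two explicit noise families, a node that is tied to none of its neighbours has an identifiable mechanism (Theorem 4.2).
- For linear models we describe all solutions and decide uniqueness in polynomial time (Theorem 3.1). This also removes both further conditions from the theorem of [2] (Corollary 3.1).

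## 2 Preliminary

**Assumptions.** The nodes are $V=\{1,\dots,d\}$ and the environments are $e=1,\dots,m$. A *model* consists of a directed acyclic graph (DAG) $G$ and equations
$$X_j=F_j(X_{Pa(j)})+z_j^e,\qquad j\in V,$$
with the following properties.

1. Each $F_j$ is continuous, depends on each of its arguments, and is shared by all environments.
2. In each environment the noises are independent, with mean zero and finite variances $v_j^e$.
3. Each $z_j^e$ has density $\exp\nu_j^e$, where $\nu_j^e\in C^2(\mathbb R)$.

Throughout, a *log-density* is a function $\nu\in C^2(\mathbb R)$ with $\int\exp\nu=1$. We write $p_e$ for the density of $X$ in environment $e$. It is positive and continuous.

**Task Formulation.** Two models are *equivalent* if they have the same $p_e$ for all $e$. A model is *identifiable* if every equivalent model has the same graph, mechanisms and noise laws. Competing models are subject only to properties 1–3. In particular, they may disagree about which noises change.

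**Definition 2.1.** Nodes $i$ and $j$ are *tied* if $v_i^e/v_j^e$ does not depend on $e$. An edge is tied if its endpoints are. An edge $i\to j$ is a *Hasse edge* if it is the only directed path from $i$ to $j$.

The Hasse edges form the Hasse diagram, or transitive reduction, which has the same topological orders as $G$. If $i\to j$ is a Hasse edge, some topological order places $j$ immediately after $i$. To obtain one, list the other ancestors of $j$ first; none of them descends from $i$.

**Definition 2.2.** Node $j$ is *Gaussian* if $z_j^e$ is Gaussian for all $e$. It is *beta–gamma* if there are constants $A_e>0$ such that
$$(\nu_j^e)''=-A_e\,\omega\quad\text{for all }e,$$
where $\omega(s)=\exp(\lambda s)$ or $\omega(s)=\operatorname{sech}^2(\lambda s+\mu)$, with $\lambda\ne0$ and $\mu$ independent of $e$. A beta–gamma node is *exceptional* if the $A_e$ are not all equal.

The noise of a beta–gamma node is an affine image of the logarithm of a gamma variable or of the logit of a beta variable. A noise of any shape that is merely rescaled between environments is never exceptional, because rescaling by $c>0$ turns $|\lambda|$ into $|\lambda|/c$.

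## 3 Methodology

This section solves the linear problem and then introduces the operation that links equivalent nonlinear models.

### 3.1 Linear SEM

Only the positive definite covariance matrices $\Sigma_1,\dots,\Sigma_m$ are used here. The graph of a matrix $W$ has an edge $i\to j$ when $W_{ij}\neq0$. Call $W$ a *fit* if its graph is acyclic and
$$D_e=(I-W)^\top\Sigma_e(I-W)$$
is diagonal for every $e$. The diagonal entries are the noise variances $v_j^e$ of the fit. Fits correspond exactly to the centered linear Gaussian models with covariances $\Sigma_e$.

Put $M_e=\Sigma_1^{-1}\Sigma_e$. Let $\Gamma$ be the directed graph with an edge $i\to j$ whenever $i\ne j$ and $(M_e)_{ij}\ne0$ for some $e$. For an order $\pi$ of $V$, let $W_\pi$ be obtained by regressing each variable on its predecessors in environment 1.

**Theorem 3.1.**

*(a) The fits are exactly the matrices $W_\pi$ for which $\pi$ is a topological order of $\Gamma$.*

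*(b) All fits have the same ties. A Hasse edge of a fit belongs to $\Gamma$ if and only if it is not tied.*

*(c) A fit is the only fit if and only if none of its Hasse edges is tied.*

*Proof.* (a) Let $W$ be a fit and $\pi$ a topological order of its graph. Each residual is uncorrelated with the earlier residuals, hence with the earlier variables. So $W=W_\pi$. Moreover,
$$M_e=(I-W)\,D_1^{-1}D_e\,(I-W)^{-1}.\tag{1}$$
This matrix is upper triangular in the order $\pi$, so $\pi$ is a topological order of $\Gamma$.

Conversely, let $\pi$ be a topological order of $\Gamma$ and put $U=I-W_\pi$. Then $D_1=U^\top\Sigma_1U$ is diagonal, and
$$U^\top\Sigma_eU=D_1U^{-1}M_eU.$$
The left side is symmetric and the right side is upper triangular. Both are therefore diagonal.

(b) By (1), $(M_e)_{jj}=v_j^e/v_j^1$, so the covariances determine the ties. For a Hasse edge $i\to j$, no node lies strictly between $i$ and $j$ on a directed path. Hence (1) gives
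$$(M_e)_{ij}=W_{ij}\left(\frac{v_i^e}{v_i^1}-\frac{v_j^e}{v_j^1}\right).$$

(c) Suppose no Hasse edge of $W$ is tied. By (b), every topological order of $\Gamma$ is one of $W$, so every fit equals $W$.

Suppose instead that $i\to j$ is a tied Hasse edge. Take a topological order of $W$ with $j$ immediately after $i$, and exchange the two nodes. Since $i\to j$ is not in $\Gamma$, the result is still a topological order of $\Gamma$. It yields a fit without the edge $i\to j$. ∎

Thus $O(md^3)$ arithmetic operations suffice to decide whether a fit exists, to compute one, and to decide whether it is unique.

**Corollary 3.1.** *Suppose $\mathcal N(0,\Sigma_1)$ is faithful to the graph $G$ of a fit. The graphs of the fits with fewest edges are exactly the DAGs that are Markov equivalent to $G$ and agree with $G$ on every untied edge.*

*Proof.* We use two standard facts.

- If a distribution is Markov and faithful to $G$, every DAG to which it is Markov has at least as many edges as $G$. Equality forces Markov equivalence [6].
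- Two Markov equivalent DAGs are joined by a sequence of reversals of covered edges, in which each edge where they differ is reversed once and no other edge is reversed [7]. Here $i\to j$ is *covered* if $Pa(j)=Pa(i)\cup\{i\}$.

By the first fact, $G$ has fewest edges among fits, and every other such graph is Markov equivalent to it.

Consider a covered edge $i\to j$ in a fit with fewest edges. It is a Hasse edge, since a longer path would enter $j$ from a parent of $i$. If it is untied, it belongs to $\Gamma$, and no fit contains $j\to i$. If it is tied, perform the exchange in the proof of Theorem 3.1(c). The variables $X_i,X_j$ are linear in $X_{Pa(i)}$ and their two residuals, so the new graph is contained in the graph with $i\to j$ reversed. By minimality it equals that graph.

Applying this dichotomy along the sequence in the second fact proves both inclusions. ∎

### 3.2 Nonlinear SEM

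Reversing an edge of a nonlinear model can produce a noise scale that depends on other variables. We therefore work in a larger class.

**Definition 3.1.** A *scaled model* consists of an order of $V$ and conditional log-densities
$$\ell_l^e(x)=\nu_l^e(r_l(x))+\log s_l(x),\qquad r_l(x)=s_l(x)\,\bigl(x_l-F_l(x)\bigr).$$
The $\nu_l^e$ are as in Section 2. The functions $F_l$ and $s_l$ are continuous, depend only on the predecessors of $l$, and do not depend on $e$. Each $s_l$ is positive and bounded, and $s_l\equiv1$ unless $l$ is Gaussian. Node $j$ is a parent of $l$ if $F_l$ or $s_l$ depends on $x_j$.

In a scaled model $\log p_e=\sum_l\ell_l^e$, and Definitions 2.1 and 2.2 refer to the laws $\exp\nu_l^e$. The models of Section 2, which we also call *ordinary*, are those with all $s_l\equiv1$. The next lemma is Gaussian arc reversal [8]. The tie makes it valid in all environments at once.

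**Lemma 3.1.** *In a scaled model, let $l$ immediately follow $j$, and let both be Gaussian and tied. Suppose $F_l=\alpha x_j+\beta$, where $\alpha,\beta,s_l$ do not depend on $x_j$ and $\alpha s_l$ is bounded. Then there is a scaled model with $j$ and $l$ exchanged in the order, in which all $\nu_i^e$, the sums $\ell_j^e+\ell_l^e$, and all other $\ell_i^e$ are unchanged. The new parents of $j$ and $l$ lie in $Pa(j)\cup Pa(l)\cup\{l\}$.*

*Proof.* Write $v_l^e=\rho v_j^e$ and $q=s_j^2+\alpha^2s_l^2/\rho$. Given the predecessors of $j$, the pair $(X_j,X_l)$ is bivariate Gaussian. Factoring its density in the opposite order gives
$$\tilde F_l=\alpha F_j+\beta,\qquad \tilde s_l=\frac{s_js_l}{\sqrt q},\qquad \tilde F_j=F_j+\frac{\alpha s_l^2}{\rho q}\,(x_l-\tilde F_l),\qquad \tilde s_j=\sqrt q .$$
These functions are continuous and independent of $e$. The function $q$ is bounded, and $\tilde s_l\le s_l$. ∎

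## 4 Theoretical Analysis

We now state the main result.

**Theorem 4.1.** *Fix a DAG $G$ and positive numbers $v_j^e$. The following are equivalent.*

*(a) No Hasse edge of $G$ is tied.*

*(b) Every model with graph $G$, noise variances $v_j^e$ and no exceptional node is identifiable.*

*(c) Some centered linear Gaussian model with graph $G$ and noise variances $v_j^e$ is equivalent to no other linear Gaussian model.*

This contains the identifiability statement of [1, Theorem 4.1]. Under the hypothesis of that theorem, every edge $i\to j$ has two environments whose variance ratio equals 1 at $i$ and differs from 1 at $j$. So no edge is tied.

Condition (a) also determines the smallest designs that guarantee identification.

- **Number of environments.** Two environments with pairwise distinct variance ratios satisfy (a) for every $G$. One environment violates (a) as soon as $G$ has an edge.
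- **Nodes that must change.** Nodes of constant variance are tied to each other. The changing nodes must therefore form a vertex cover of the Hasse diagram, however many environments there are. Conversely, any vertex cover works with two environments: multiply its variances by distinct factors other than 1.

For example, a complete DAG needs $\lfloor d/2\rfloor$ changing nodes, and a root with $d-1$ leaves needs one. In both cases the hypothesis of [1] requires $d-1$ changing nodes and at least $d$ environments.

When (a) fails, the ambiguity stays local. Define the *blocks* of a model as the connected components of the undirected graph on $V$ formed by the tied edges with two Gaussian endpoints.

**Theorem 4.2.** *Consider a model with no beta–gamma node. Every equivalent model has the same ties. For each block $K$ and each $e$, it also has the same function $\sum_{l\in K}\ell_l^e$. In particular, a node that is tied to none of its neighbours has the same parents, mechanism and noise laws in every equivalent model.*

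We outline the argument here and give the proofs in the Appendix. The task is to understand when a node with children can be a sink of a competing model. Two lemmas treat this question on a plane. A third lifts them to the whole graph.

**Lemma 4.1.** *Let $f,g:\mathbb R\to\mathbb R$ be continuous, with $f$ non-constant. Suppose that for each $e$ there are log-densities $\nu_e,\psi_e$ and functions $a_e,c_e$ with $\int\exp a_e<\infty$ and*
$$a_e(t)+\nu_e(y-f(t))=\psi_e(t-g(y))+c_e(y)\qquad\text{for all }t,y.\tag{2}$$
*Then $\nu_e''=-A_e\omega$ and $\psi_e''=-A_e\tilde\omega$, where $A_e>0$ and $\omega,\tilde\omega$ do not depend on $e$. The function $\omega$ is $1$, $\exp(\lambda s)$ or $\operatorname{sech}^2(\lambda s+\mu)$, with $\lambda\neq0$.*

These three noise families were found by Zhang and Hyvärinen [9] for a single distribution under stronger regularity assumptions. What we need in addition is that the same factor $A_e$ appears in both causal directions.

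**Lemma 4.2.** *Let $f$ be continuous and non-constant, let $\nu$ be a log-density, and let $\int\exp a<\infty$. Suppose*
$$a(t)+\nu(y-f(t))=B(y)t^2+C(y)t+D(y)\qquad\text{for all }t,y,\tag{3}$$
*with $B$ bounded below. Then $\nu$ is quadratic and $f$ is affine.*

**Definition 4.1.** Node $j$ is an *apparent sink* if
$$\log p_e(x)=\psi_e(x_j-g(x_{-j}))+c_e(x_{-j})\quad\text{for all }e,$$
for some continuous $g$, some log-densities $\psi_e$ of mean-zero laws, and some functions $c_e$.

Every sink of an equivalent ordinary model is an apparent sink.

**Lemma 4.3.** *In a scaled model, let $j$ be an apparent sink that has a child. Let $N$ consist of $j$ and its children. Then one of the following holds.*

*(a) All nodes of $N$ are Gaussian and tied to each other. For each child $l$ we have $F_l=\alpha_lx_j+\beta_l$, where $\alpha_l,\beta_l,s_l$ do not depend on $x_j$ and $\alpha_ls_l$ is bounded.*

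*(b) Some child of $j$ is beta–gamma.*

*If the model is ordinary and has no exceptional node, the nodes of $N$ are tied to each other in both cases.*

Removing common sinks one at a time then gives the following theorem, from which Theorem 4.1 follows.

**Theorem 4.3.** *If a model without exceptional nodes is not identifiable, it has a tied Hasse edge $j\to l$. If it has no beta–gamma node, this edge can be chosen with both endpoints Gaussian and with $F_l$ affine in $x_j$.*

## 5 Examples

We test the limits of the results by exact calculation, with three questions.

- **RQ1:** Does the DICD objective succeed whenever the model is identifiable?
- **RQ2:** Can exceptional nodes be allowed in Theorem 4.1?
- **RQ3:** In a nonlinear model with ties, does an untied Hasse edge still force an ancestral relation?

### 5.1 The DICD Objective (RQ1)

DICD minimizes the total squared loss over DAGs whose regression coefficients agree in all environments. Let $X_1=z_1$, $X_2=z_2$ and $X_3=(X_1+X_2)/3+z_3$. Take Gaussian noises with variances $(1,1,\frac19)$ and $(2,1,\frac13)$ in two environments. The variance ratios are $2,1,3$, so the model is identifiable.

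The regression of $X_1$ on $X_3$ has coefficient 1 in both environments. The graph with the single edge $3\to1$ is therefore feasible for DICD. Its total loss is $2+3=5$, while the true graph has loss $49/9$.

So the objective must change in order to reach the exact threshold. One differentiable choice is to minimize
$$\sum_e\bigl\|\operatorname{offdiag}\bigl((I-W)^\top\Sigma_e(I-W)\bigr)\bigr\|_F^2$$
over acyclic $W$. For a linear model, Theorem 3.1 shows that the true matrix is the unique global minimizer exactly when no Hasse edge is tied.

### 5.2 Exceptional Nodes (RQ2)

We build on Situation V of [9]. Fix $0<\rho<1$, and for $\gamma>0$ let
$$p_\gamma(t,y)\propto(\cosh t\cosh y-\rho\sinh t\sinh y)^{-\gamma}.$$
The bracket equals $R(t)\cosh(y-f(t))$, where
$$f(t)=\operatorname{artanh}(\rho\tanh t),\qquad R(t)^2=1+(1-\rho^2)\sinh^2t.$$
Hence $Y=f(T)+z$, where $T$ and $z$ are independent and centered, with densities proportional to $R^{-\gamma}$ and $\cosh^{-\gamma}$. The mechanism does not depend on $\gamma$. Since $p_\gamma$ is symmetric in $t$ and $y$, the reversed model also fits for every $\gamma$.

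As $\gamma\to\infty$, Laplace's method gives $\operatorname{Var}T/\operatorname{Var}z\to1/(1-\rho^2)$. As $\gamma\to0$, the ratio tends to 1, because $\log R(t)$ and $\log\cosh t$ both equal $|t|+O(1)$. Two suitable values of $\gamma$ thus give a non-identifiable model whose only edge is untied. The node $Y$ is exceptional, so this exclusion cannot be dropped.

### 5.3 Untied Edges in Nonlinear Models (RQ3)

Let $U$ be centered Gaussian with a variance that changes between environments. Let $P$ and $z$ be standard Gaussian vectors in $\mathbb R^2$, with $U,P,z$ independent. Put $Q=O(U)P+z$, where $O(u)$ is rotation by the angle $u$. Then $U\to Q_1$ is an untied Hasse edge.

However, $Q\sim\mathcal N(0,2I)$ is independent of $U$, and $P=\frac12O(U)^\top Q+z'$ with independent $z'\sim\mathcal N(0,\frac12I)$. In this equivalent model $Q_1$ is a source. By Theorem 3.1, this cannot happen among linear models. It is the reason Theorem 4.2 is stated for blocks.

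## 6 Related Work

**Linear models in several environments.** Invariant prediction [10] assumes that the noise of the target does not change. Regression invariance [5] allows such changes, under a stability assumption that excludes coincidences among the variances. BackShift [11] jointly diagonalizes covariance differences, and the objective in Section 5.1 is of this type. It permits cycles and hidden variables, but needs three environments and a condition on every pair of nodes. Reading ancestors from the zeros of a regression matrix, as we do with $M_e$, resembles ancestor regression for non-Gaussian data [12].

The closest linear result is [2, Theorem 1]. Besides faithfulness, it assumes that changing variances change by distinct factors. The untied edges are then exactly the edges at a changing node. It also assumes "model truthfulness": in every equivalent model, the noise of each node has a nonzero coefficient on that node's true noise. Corollary 3.1 needs neither assumption.

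Truthfulness is conjectured in [2] to follow from faithfulness, but it is a real restriction. With unit variances, the model $X_1=z_1$, $X_2=2X_1+z_2$, $X_3=X_2-X_1+z_3$ is faithful. In the order $(3,2,1)$, the noise of node 2 is $X_2-X_3=z_1-z_3$.

**Nonlinear models in several environments.** The theorems of [3], [4] allow non-additive invertible mechanisms, which we do not treat. For additive noise, Theorem 4.1 lowers the number of environments from three to two, removes faithfulness, lets noises stay fixed, and gives a matching necessary condition. The question of what is identified when only some noises change is left open in [4]. Theorems 3.1 and 4.2 address it for additive noise.

**Additive noise in one environment.** The two-variable theory is due to Hoyer et al. [13] and Zhang and Hyvärinen [9]. Peters et al. [14] reduce the multivariate problem to two variables by conditioning, and our restriction to planes follows this idea. Rothenhäusler et al. [15] describe equivalent partially linear Gaussian models by edge reversals. Finding an order by repeatedly removing sinks is a standard device, used for example in [4], [16].

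## 7 Conclusion and Future Work

Outside an explicit exceptional class of noises, changes in variance guarantee identification exactly when they separate the endpoints of every Hasse edge. Nonlinear mechanisms require no more environments, and no more changing nodes, than linear Gaussian ones.

All results are at the population level, and the nonlinear theorems do not provide an estimator. We have not treated finite-sample guarantees, noise with bounded support or changing means, or hidden confounding.

## Appendix: Proofs for Section 4

A log-density is never convex, and in particular never affine. We use three further elementary facts.

**(F1)** *If $h\in C^1$, $f$ is continuous and non-constant, and $h(y-f(t))$ is the sum of a function of $t$ and a function of $y$, then $h$ is affine.*

Differentiating in $y$ shows that $h'$ is constant on each of the nondegenerate intervals $y-f(\mathbb R)$. So $h'$ is constant.

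**(F2)** *Let $f$ be continuous and $k\ge1$. Let $\nu$ be $C^k$ near $u_1$ and $u_2$, with $\nu'(u_1)\ne\nu'(u_2)$. Put $y_i=u_i+f(t_0)$. If $\nu(y_1-f(t))-\nu(y_2-f(t))$ is $C^k$ near $t_0$, then so is $f$.*

Indeed, $s\mapsto\nu(y_1-s)-\nu(y_2-s)$ has a local $C^k$ inverse at $s=f(t_0)$. For a log-density and $k=2$, suitable $u_1,u_2$ always exist.

**(F3)** *If log-densities $\nu,\psi$ of mean-zero laws differ by an affine function, they are equal.*

In this case $\int(\exp\nu-\exp\psi)(\nu-\psi)=0$, and the integrand is positive wherever $\nu\ne\psi$.

### Proof of Lemma 4.1

In Steps 1–3 we fix $e$ and omit it. Write $u=y-f(t)$ and $w=t-g(y)$.

Subtracting (2) at two values of $y$ and applying (F2) gives $f\in C^2$. Two values of $t$ give $g\in C^2$. Then $a,c\in C^2$, and differentiating (2) yields
$$a'(t)-\nu'(u)f'(t)=\psi'(w),\tag{4}$$
$$\nu'(u)=c'(y)-\psi'(w)g'(y),\tag{5}$$
$$\nu''(u)f'(t)=\psi''(w)g'(y).\tag{6}$$
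The left side of (6) is not identically zero, so $g$ is non-constant. Integrating the exponential of (2) gives $\int\exp c=\int\exp a<\infty$. The hypotheses are thus symmetric in $t$ and $y$. The Jacobian determinant of $(t,y)\mapsto(u,w)$ is $f'(t)g'(y)-1$.

*Step 1. If $\nu''(u_0)\ne0$, there is $t_0$ with $f'(t_0)\ne0$ and $f'(t_0)\,g'(u_0+f(t_0))\ne1$.*

Suppose not. Then the nonempty open set $\{f'\ne0\}$ equals the closed set $\{t:f'(t)g'(u_0+f(t))=1\}$, so both are $\mathbb R$. Along the curve $y=u_0+f(t)$, the function $w$ has derivative zero and equals a constant $w_0$. By (4),
$$a'(t)=\nu'(u_0)f'(t)+\psi'(w_0)\quad\text{for all }t.\tag{7}$$

Take any $t$ and any $y\in u_0+f(\mathbb R)$. Compare (4) with (7), and compare (5) with its value at the point of the curve having the same $y$. This gives
$$\psi'(w)-\psi'(w_0)=-\bigl(\nu'(u)-\nu'(u_0)\bigr)f'(t),$$
$$\nu'(u)-\nu'(u_0)=-\bigl(\psi'(w)-\psi'(w_0)\bigr)g'(y).$$
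Therefore
$$\bigl(\nu'(u)-\nu'(u_0)\bigr)\bigl(1-f'(t)g'(y)\bigr)=0.$$

Now fix $t_1$ and put $y=u_0+f(t_1)$. For $t\ne t_1$ near $t_1$, the value $u$ is near $u_0$ and different from it, so $\nu'(u)\ne\nu'(u_0)$. Hence $f'(t)=1/g'(y)=f'(t_1)$. Thus $f'$ is locally constant, and so constant. By (7), $a$ is affine, which contradicts $\int\exp a<\infty$.

*Step 2. On $\{\nu''\ne0\}$, the function $L=\log|\nu''|$ is $C^2$ and $L''/\nu''$ is locally constant.*

Fix $u_0$ in this set, take $t_0$ from Step 1, and put $y_0=u_0+f(t_0)$ and $w_0=t_0-g(y_0)$. Near $(t_0,y_0)$, the functions $(u,w)$ are $C^2$ coordinates and no factor in (6) vanishes. With $\tilde L=\log|\psi''|$ we have
$$L(u)-\tilde L(w)=\log|g'(y)|-\log|f'(t)|.\tag{8}$$

The right side is $C^1$. So $\nu$ and $\psi$ are $C^3$ near $u_0$ and $w_0$. Apply (F2) with distinct $u_1,u_2$ close to $u_0$. The corresponding arguments of $\psi$ in (2) are close to $w_0$, so $f$ is $C^3$ near $t_0$. Likewise $g$ is $C^3$ near $y_0$. Now (8) shows that $L$ and $\tilde L$ are $C^2$ near $u_0$ and $w_0$.

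Applying $\partial_t\partial_y$ to (8) and dividing by (6) gives
$$\frac{L''(u)}{\nu''(u)}=\frac{\tilde L''(w)}{\psi''(w)}.$$
Since $u$ and $w$ vary independently, both sides are locally constant.

*Step 3. The form of $\nu''$.*

On a component $J$ of $\{\nu''\ne0\}$, Step 2 gives $L''=\eta\exp L$ for a constant $\eta$. It follows that $\kappa=(L')^2/4-L''/2$ has derivative zero. The function $\varphi=|\nu''|^{-1/2}=\exp(-L/2)$ satisfies $\varphi''=\kappa\varphi$, so it is bounded on bounded subsets of $J$.

At a finite endpoint of $J$ we would have $\nu''\to0$ and $\varphi\to\infty$. Hence $J=\mathbb R$. A positive solution of $\varphi''=\kappa\varphi$ on $\mathbb R$ is a constant, a multiple of an exponential, or a multiple of $\cosh(\lambda s+\mu)$. Since $\nu$ is not convex, $\nu''=-\varphi^{-2}$. This gives the three stated forms. By symmetry, $\psi''$ also has one of these forms.

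*Step 4. Comparing environments.*

Near a point given by Step 1, divide (6) for environment $e$ by (6) for environment 1:
$$\frac{\nu_e''(u)}{\nu_1''(u)}=\frac{\psi_e''(w)}{\psi_1''(w)}.$$
Locally both sides equal one positive constant. By Step 3 both ratios are real analytic on $\mathbb R$, so they equal that constant everywhere. ∎

### Proof of Lemma 4.2

Evaluating (3) at three values of $t$ shows that $B,C,D\in C^2$. By (F2), $f\in C^2$. The exponential of the left side of (3) is integrable on $\mathbb R^2$. By Fubini's theorem, $B(y)<0$ for almost every $y$. Thus $B$ is bounded.

Differentiating (3) in $y$ gives
$$\nu'(y-f(t))=B'(y)t^2+C'(y)t+D'(y).\tag{9}$$
The operator $\partial_t+f'(t)\partial_y$ annihilates the left side. Therefore
$$2B'(y)t+C'(y)=-f'(t)\bigl(B''(y)t^2+C''(y)t+D''(y)\bigr).\tag{10}$$

By (F1), $B$ and $C$ are not both constant. Choose $y_0$ at which the polynomial in (9) is non-constant. Then $f$ is unbounded on $[0,\infty)$, because $\nu'$ is continuous. By (10) at $y_0$, the derivative $f'$ agrees with a nonzero rational function for large $t$. It is not $O(t^{-2})$, since $f$ is unbounded. So $1/(tf'(t))$ has a finite limit $\theta$ as $t\to\infty$.

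Divide (10) by $t^2f'(t)$ and let $t\to\infty$. We obtain $B''=-2\theta B'$ on $\mathbb R$. Every bounded solution of this equation is constant. Equation (10) becomes
$$C'(y)=-f'(t)\bigl(C''(y)t+D''(y)\bigr).$$
If $C''(y)\ne0$, choosing $t$ to be the root of the bracket gives $C'(y)=0$. Hence $C'C''\equiv0$, and $C'$ is constant. This constant is nonzero by the choice of $y_0$.

It follows that $f'(t)D''(y)$ is a nonzero constant, so $f'$ and $D''$ are constant. Differentiating (9) in $y$ gives $\nu''\equiv D''$. ∎

### Proof of Lemma 4.3

Absorbing into $c_e$ the terms that do not involve $x_j$, we have
$$\sum_{l\in N}\ell_l^e(x)=\psi_e(x_j-g(x_{-j}))+c_e(x_{-j}).\tag{11}$$

*Slices.* For a child $l$, let $t=x_j$ and $y=x_l$ vary and fix all other coordinates. Call this plane an *$l$-slice* if $(F_l,s_l)$ is a non-constant function of $t$ on it. The fixed values that give $l$-slices form a nonempty open set.

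On an $l$-slice, the terms of (11) belonging to nodes before $l$ depend only on $t$. Call their sum $a_e(t)$. Up to a positive factor not involving $x_j$, the function $\exp a_e$ is the joint density of the predecessors of $l$. By Fubini's theorem, $\int\exp a_e<\infty$ for all $e$ on almost every $l$-slice. Call such slices *good*. They are dense among the $l$-slices.

*A cancellation principle.* We will use the following statement twice.

**(P)** *Suppose no $s_l$ depends on $x_j$. For $l\in N$, let $h_l\in C^1$ be either zero or non-affine. If $\sum_{l\in N}h_l(r_l(x))$ does not depend on $x_j$, then all $h_l$ vanish.*

To see this, suppose some child has $h_l\ne0$, and take the last such child. On an $l$-slice, $s_l$ is constant, $F_l$ is not, and the earlier terms depend only on $t$. Then (F1) makes $h_l$ affine, a contradiction. So only $h_j$ remains. It must be constant, hence zero.

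Let $k$ be the last child of $j$ in the order, and fix a good $k$-slice.

*Case 1: $k$ is not Gaussian.* Then $s_k\equiv1$, and on the slice (11) has the form (2). By Lemma 4.1, $(\nu_k^e)''=-A_e\omega$ and $\psi_e''=-A_e\tilde\omega$. Since $k$ is not Gaussian, $\omega$ is non-constant. So $k$ is beta–gamma, and (b) holds.

Suppose also that the model is ordinary and $k$ is not exceptional. Then the $A_e$ are equal, and (F3) gives $\psi_e=\psi_1$. Put $h_l=\nu_l^e-\nu_l^1$. By (F3), each $h_l$ is zero or non-affine. Subtract (11) for environments $e$ and $1$, and apply (P). This shows that no noise law in $N$ changes between environments. The nodes of $N$ are therefore tied.

*Case 2: $k$ is Gaussian.* We prove (a) in three steps.

First, each $\psi_e$ is quadratic. On the slice,
$$c_e(y)+\psi_e(t-g(y))=a_e(t)+\ell_k^e(t,y).$$
If $g$ were constant there, $\ell_k^e$ would be the sum of a function of $t$ and a function of $y$. Being a conditional log-density in $y$, it would then not depend on $t$. This contradicts the definition of a slice, so $g$ is non-constant.

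Also $\int\exp c_e=\int\exp a_e<\infty$. The right side above is quadratic in $y$, with the bounded leading coefficient $-s_k(t)^2/(2v_k^e)$. Lemma 4.2, with $t$ and $y$ exchanged, shows that $\psi_e$ is quadratic. Its mean is zero, so $\psi_e(w)=-w^2/(2\tau_e)+\text{const}$ for some $\tau_e>0$.

Second, we go through the children from last to first. We claim that each child $l$ is Gaussian, that $s_l$ does not depend on $x_j$, and that $F_l$ is affine in $x_j$. Assume this for the children after $l$. On a good $l$-slice their terms in (11) are polynomials of degree at most two in $t$. Moving them to the right gives
$$a_e(t)+\ell_l^e(t,y)=B(y)t^2+C(y)t+D(y),\tag{12}$$
where
$$B(y)=-\frac1{2\tau_e}+\sum_{i\in N\text{ after }l}\frac{\alpha_i^2s_i^2}{2v_i^e}\ \ge\ -\frac1{2\tau_e}.$$

If $l$ is Gaussian, a second difference of (12) in $y$ shows that $s_l(t)^2$ is a polynomial. It is bounded, hence constant. If $l$ is not Gaussian, then $s_l\equiv1$. In both cases $s_l$ is constant on the slice, so $F_l$ is not. Lemma 4.2 now shows that every $\nu_l^e$ is quadratic and that $F_l$ is affine on the slice.

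By continuity, $s_l$ is constant and $F_l$ is affine on every $l$-slice. On the remaining planes both are constant. This proves the claim.

Equation (11) now shows that $\nu_j^e$ is quadratic too. Comparing the coefficients of $x_j^2$ gives
$$\frac{s_j^2}{v_j^e}+\sum_{l\in N\setminus\{j\}}\frac{\alpha_l^2s_l^2}{v_l^e}=\frac1{\tau_e},$$
so each $\alpha_ls_l$ is bounded.

Third, we obtain the ties. Multiply (11) by $-2\tau_e$ and subtract the corresponding identity for environment 1. No $\log s_l$ involves $x_j$, so
$$\sum_{l\in N}\left(\frac{\tau_e}{v_l^e}-\frac{\tau_1}{v_l^1}\right)r_l(x)^2$$
does not depend on $x_j$. By (P), all coefficients vanish. Thus $v_l^e/v_l^1=\tau_e/\tau_1$ for every $l\in N$. ∎

### Proof of Theorem 4.3

We use induction on $d$. For $d=1$ every model is identifiable. Let $d>1$, take a different equivalent model, and let $j$ be one of its sinks. Then $j$ is an apparent sink.

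Suppose $j$ has a child in $G$, and let $l$ be its first child in a topological order. A longer path from $j$ to $l$ would begin with an earlier child, so $j\to l$ is a Hasse edge. Lemma 4.3 gives both conclusions.

Suppose instead that $j$ is also a sink of $G$. In both models, the mechanism of $j$ is the conditional mean of $X_j$ given $X_{-j}$, and the noise law is the centered conditional law. The models therefore agree at $j$.

Deleting $j$ leaves two different equivalent models on $d-1$ nodes. The induction hypothesis gives the required edge in $G-j$. No directed path passes through a sink, so this edge is also a Hasse edge of $G$. ∎

### Proof of Theorem 4.1

Theorem 4.3 gives (a)⇒(b). Gaussian nodes are not exceptional, which gives (b)⇒(c). Theorem 3.1(c) gives (c)⇒(a). ∎

### Proof of Theorem 4.2

We prove a more general statement by induction on $d$. Consider a scaled model with no beta–gamma node. Consider also a partition of $V$ such that every tied edge with two Gaussian endpoints lies within a part. We claim that any ordinary model with the same densities has the same sums $\sum_{l\in K}\ell_l^e$ for every part $K$. We claim further that its noise variances at each node $l$ equal $v_l^e$ up to a factor independent of $e$. For $d=0$ there is nothing to prove.

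Let $j$ be a sink of the ordinary model. We move $j$ to the end of the order of the scaled model, one position at a time. The densities never change, so $j$ remains an apparent sink. Let $l$ be the node immediately after $j$.

- If $l$ is not a child of $j$, exchange the two nodes without changing any conditional density.
- If $l$ is a child of $j$, Lemma 4.3(a) holds. Then $j$ and $l$ lie in the same part, and Lemma 3.1 exchanges them. All $\nu_i^e$ and all sums over parts are preserved.

The hypothesis on the partition is also preserved. Every new edge other than $l\to j$ runs from a former parent $i\notin\{j,l\}$ of $j$ or $l$ into $\{j,l\}$. If $i$ is Gaussian and tied to one of these two nodes, it is tied to both. Its former edge then already placed it in their part.

Once $j$ is last, its conditional density in both models is that of $X_j$ given $X_{-j}$. The two conditional densities therefore agree. In particular, the noise variance of $j$ in the ordinary model is $v_j^e/s_j^2$. Delete $j$ from both models and from the partition, and apply the induction hypothesis. This proves the claim.

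Taking the blocks as the partition gives the first two assertions of the theorem. A node tied to none of its neighbours is a block by itself. Its conditional densities are therefore identified, and they determine its mechanism, parents and noise laws. ∎
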